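# The two-electron limit of adaptive least squares in astrometry

Claude

*Autonomous unpublished manuscript*

## Abstract

*Context.* Source positions are often measured by a least-squares fit that weights each pixel by the reciprocal of its own count. In simulations, Espinosa et al. (2018) found this adaptive scheme to be close to the Cramér-Rao bound.

*Aims.* We determine how close any scheme of this kind can come.

*Methods.* We consider Poisson counts on a linear or planar array. The flux, the uniform background and the smooth point spread function (PSF) are known, and a planar PSF has quarter-turn symmetry. The weight is any nonnegative function of the pixel's count that grows at most exponentially. All results concern the dense-sampling limit: many dithered exposures, or fine pixels, at fixed counts per pixel.

*Results.* No weight function attains the Cramér-Rao bound. At every flux and background, the weights $1/(I+3)$ do at least as well as the Cramér-Rao bound of a detector with **two more background electrons per pixel**. For each PSF, no weighting achieves this with a constant below two. As the counts per pixel tend to zero, weighting gains no efficiency over the unweighted fit. An unweighted fit to suitably transformed counts costs at most one electron.

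*Conclusions.* In this setting, the worst-case price of the best count-based weighting is exactly two electrons per pixel.

**Key words.** Astrometry, parameter estimation, Cramér-Rao bound, weighted least squares, Poisson statistics.

## 1. Introduction

The Cramér-Rao (CR) bound is the usual benchmark for locating a point source on a digital detector (Mendez et al. 2013). Lobos et al. (2015) showed that unweighted least squares (LS) misses it. For a bright, well-sampled Gaussian source on a linear array, the variance is too large by a factor $8/(3\sqrt3)$.

Espinosa et al. (2018) showed that weighted least squares (WLS) with fixed weights matches the bound only if the weights are tuned to the unknown position. They therefore proposed the adaptive weights $1/I_i$, where $I_i$ is the count in pixel $i$. Related weights are used in DAOPHOT (Stetson 1987). Their Sect. 5.5 conjectures that these weights behave like the optimal ones, and supports this with simulations. Espinosa et al. (2025) review the subject, and Ohsawa (2026) gives first-order variances for weights evaluated at the true position.

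In statistics, the adaptive cost is the modified $\chi^2$ of Neyman (1949). Its bias at low counts is well documented (Mighell 1999; Dembinski et al. 2019).

The closest earlier result on its precision is due to Rao (1961). For a multinomial with finitely many cells and diverging counts, he computed the information lost by several specific estimators. For Neyman's estimator, the loss contains $2\sum(\pi_i'/\pi_i)^2$, where the $\pi_i$ are the cell probabilities. For the minimum Kullback–Leibler estimator, the coefficient is $1/2$. These two constants reappear below.

Algeri & Khmaladze (2024) treat estimating equations for many cells with bounded Poisson means, which is our regime. They optimize a deterministic weight that multiplies a given function of the count. We know of no earlier lower bound over all functions of the count, nor of a matching guarantee valid at all count levels.

### 1.1. Contribution and organization

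We measure an estimator by its *penalty*: the extra background per pixel that would raise the CR bound to the estimator's variance. For the model of Sect. 2, in the dense-sampling limit, we prove the following.

- Every count-based weighting has a positive penalty (Theorem 1).
- The weights $1/(I+3)$ always have penalty at most 2 (Theorem 2).
- For every PSF the constant 2 is optimal, even if the weights are tuned to the flux and background (Theorem 3).
- When the counts per pixel tend to zero, weighting gains no efficiency over LS (Theorem 4).
- Transforming the counts, instead of weighting them, gives a penalty of at most 1. In the bright-pixel limit of Theorem 3, the optimal penalty for nondecreasing transforms is $1/2$ (Theorem 5).

Section 2 gives the background and Sect. 3 the general bound. Section 4 applies it, Sect. 5 gives numerical values, and Sect. 6 concludes. The proofs are in the appendices.

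## 2. Preliminaries and background

### 2.1. The observation model

Let $d\in\{1,2\}$ be the dimension of the array. The PSF $\phi:\mathbb R^d\to[0,1]$ is a $C^\infty$ function with maximum 1. We assume that $\phi$ and each of its derivatives are $O(\omega)$, where $\omega(x)=(1+|x|)^{-d'}$ for some $d'>d$. If $d=2$, we also assume that $\phi$ is invariant under rotation by $90^\circ$.

The counts are independent, with
$$I_i\sim\mathrm{Poisson}(\lambda_i(x_c)),\qquad \lambda_i(\alpha)=B+N\phi_h(hi-\alpha),\qquad i\in\mathbb Z^d. \tag{1}$$
The background $B>0$ and the peak signal $N>0$ are known and measured in electrons per pixel. The position $x_c$ is an interior point of a known closed ball $\Theta$. The infinite array idealizes good coverage of the source.

We allow two sampling schemes.

- *Dithering.* There are $n^d$ exposures with pixels of any fixed size $\Delta x$, offset on a grid of step $h=\Delta x/n$. Here $\phi_h=\phi$ is the pixel-integrated, or effective, PSF (Anderson & King 2000). It may be undersampled.
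- *Fine pixels.* There is one exposure with pixel size $h$, and $\phi_h(x)$ is the average of $\phi$ over a pixel centered at $x$.

The *dense-sampling limit* is $h\to0$ with $\phi$, $N$ and $B$ fixed. The total signal-to-noise ratio ($S/N$) then diverges, while each count keeps a bounded mean. Any limit in $N$ or $B$ is taken afterwards.

### 2.2. The Cramér-Rao bound

For a function $G$ of the mean count $\lambda$, define
$$\langle G\rangle=\int G(B+N\phi)\,(N\partial_1\phi)^2\,dx=N^2\int_0^1G(B+Nt)\,m(t)\,dt, \tag{2}$$
where
$$m(t)=\frac1d\int_{\{\phi=t\}}|\nabla\phi|\,d\mathcal H^{d-1}.$$
The second equality in Eq. (2) is the coarea formula. For $d=1$, the integral defining $m$ is a sum.

By Sard's theorem, the regular values of $\phi$ form an open set $U\subset(0,1)$ of full measure. On $U$, the function $m$ is positive and continuous.

By symmetry, replacing $(\partial_1\phi)^2$ with $\nabla\phi\nabla\phi^T$ in Eq. (2) gives $\langle G\rangle\,\mathrm{Id}$. The CR bound for each coordinate is therefore asymptotic to $h^d/\mathcal I(B)$, where
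$$\mathcal I(B+\varepsilon)=\Big\langle\frac1{\lambda+\varepsilon}\Big\rangle,\qquad \varepsilon\ge0, \tag{3}$$
is the normalized Fisher information of the same source on the background $B+\varepsilon$.

### 2.3. Adaptive least-squares estimators

A *weight rule* is a function $w:\mathbb N\to[0,\infty)$ that is not identically zero and grows at most exponentially. Its cost is $\sum_i w(I_i)(I_i-\lambda_i(\alpha))^2$. The rule may depend on $\phi$, $N$ and $B$, but not on $i$ or $h$. Two examples are
$$w_0(k)=\frac1{\max(k,1)},\qquad w_3(k)=\frac1{k+3}.$$
The first is the rule of Espinosa et al. (2018), with a convention for empty pixels.

A *transform* is a nondecreasing, nonconstant function $T:\mathbb N\to\mathbb R$, subject to the same growth and dependence conditions. Its cost is $\sum_i(T(I_i)-\lambda_i(\alpha))^2$.

After terms that do not involve $\alpha$ are dropped, both costs become the convergent series
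$$J(\alpha)=\sum_i\Big[a(I_i)\big(\lambda_i(\alpha)^2-B^2\big)-2b(I_i)\big(\lambda_i(\alpha)-B\big)\Big]. \tag{4}$$
For a weight rule, $a=w$ and $b(k)=kw(k)$. For a transform, $a=1$ and $b=T$. The estimator $\tau_h$ is any measurable minimizer of $J$ over $\Theta$.

## 3. Bounding the performance of an adaptive estimator

For $I\sim\mathrm{Poisson}(\lambda)$, put $\psi_\lambda(k)=b(k)-\lambda a(k)$ and
$$s(\lambda)=\frac{\mathrm{Cov}(\psi_\lambda(I),I)}{\lambda},\qquad v(\lambda)=\mathrm{Var}\,\psi_\lambda(I),\qquad K=\frac{\langle s\rangle^2}{\langle v\rangle}. \tag{5}$$
For a weight rule, $s=\mathbb E[w(I)(I-\lambda)^2]/\lambda$. For both kinds of cost, $s>0$ almost everywhere. Since $s^2\le v/\lambda$, the Cauchy–Schwarz inequality gives $0<K\le\mathcal I(B)$.

The quantity $K$ is the information of Godambe (1960). The next result shows that it governs the actual error.

**Proposition 1.** *For any weight rule or transform, the following hold as $h\to0$.*

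*(a) If an estimator $\hat x_h$ is consistent, and is a stationary point of $J$ with probability tending to one, then $h^{-d/2}(\hat x_h-x_c)$ converges in law to $\mathcal N(0,K^{-1}\mathrm{Id})$.*

*(b) The minimizer satisfies $\liminf h^{-d}\,\mathbb E|\tau_h-x_c|^2\ge d/K$.*

*(c) If $a$ is nonincreasing and $b$ is nondecreasing and nonconstant, then $h^{-d}\,\mathbb E|\tau_h-x_c|^2\to d/K$ and the bias is $o(h^{d/2})$.*

The proof is in Appendix A. Part (c) covers LS, $w_0$, $w_3$ and every transform.

The **penalty** of a rule or transform is the unique $\varepsilon\ge0$ such that
$$K=\mathcal I(B+\varepsilon). \tag{6}$$
We write $\varepsilon^*(N,B)$ for the infimum of the penalty over all weight rules.

To state the lower bound, let
$$\beta=\frac BN,\qquad \rho(t)=t+\beta,\qquad \kappa(t)=\frac{\rho(t)}N,\qquad \|g\|^2=\int_U\frac{g^2}{\rho^2m}\,dt .$$

**Theorem 1.** *Let $f\in C_c^\infty(U)$ be nonnegative and not identically zero. Every weight rule satisfies*
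$$\mathcal I(B)-K\ \ge\ \frac{4\big(\int f\rho^{-2}\,dt\big)^2}{2\|f+\kappa f''\|^2+\big\|\sqrt\kappa\,\big(2f'+(\kappa f'')'\big)\big\|^2}, \tag{7}$$
*and every transform satisfies*
$$\mathcal I(B)-K\ \ge\ \frac{\big(\int f\rho^{-2}\,dt\big)^2}{2\|f\|^2+\|\sqrt\kappa\,f'\|^2}. \tag{8}$$
*In particular, $\varepsilon^*(N,B)>0$ for all $N$ and $B$.*

The proof is in Appendix B. It finds a differential identity from which the rule has been eliminated. The identity is then integrated against $f$, in the manner of Van Trees (1968). No smoothness or monotonicity of $w$ is needed.

## 4. Application to astrometry

### 4.1. Two electrons suffice

**Theorem 2.** *For every PSF of Sect. 2.1 and all $N,B>0$, the rule $w_3$ has penalty at most 2. Its estimator satisfies*
$$\lim_{h\to0}\frac{\mathbb E|\tau_h-x_c|^2}{d\,h^d}\ \le\ \frac1{\mathcal I(B+2)}\ \le\ \Big(1+\frac2B\Big)\frac1{\mathcal I(B)}. \tag{9}$$

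The proof is in Appendix C. It uses no large-count approximation, and it applies even when most pixels are empty.

### 4.2. Two electrons are necessary

Let $S_p=N/\sqrt{N+B}$ be the $S/N$ of a pixel at the peak of the source. To allow an unbounded contrast $N/B$, we use a condition on the wings of the PSF.

**(W)** Either $\int_0^1 m(t)\,t^{-2}dt<\infty$, or all small $t>0$ lie in $U$ and $m(t)\sim c\,t\ln^p(1/t)$ as $t\to0$, for some $c>0$ and $p\ge0$.

Gaussian, pixel-integrated Gaussian and Moffat profiles satisfy (W); see Appendix D.3.

**Theorem 3.** *Fix the PSF and take any sequence of pairs $(N,B)$ with $S_p\to\infty$. Suppose that $N/B$ is bounded or that (W) holds. Then*
$$\varepsilon^*(N,B)\to2,$$
*and the penalties of $w_0$ and $w_3$ also tend to 2. Consequently, for every PSF of Sect. 2.1,*
$$\sup_{N,B>0}\varepsilon^*(N,B)=2. \tag{10}$$

The proof is in Appendix D.

**Remark 1.** For a Gaussian $\phi$, with $B$ fixed and $N\to\infty$, the smallest relative excess over the CR variance is
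$$\inf_w\frac{\mathcal I(B)}K-1\ \sim\ \frac{2(\ln N)^{1+d/2}}{\Gamma(2+d/2)\,N}. \tag{11}$$
On a planar array this is $(\ln N)^2/N$.

### 4.3. The photon-counting regime

Unweighted LS has $s=1$ and $v=\lambda$, so $K_{LS}=\langle1\rangle^2/\langle\lambda\rangle$. Let $\eta_{LS}=K_{LS}/\mathcal I(B)$ be its efficiency.

**Theorem 4.** *If $L=N+B<1$, every weight rule satisfies*
$$1-\frac K{\mathcal I(B)}\ \ge\ \frac{e^{-L}}{1+L}\Big(1-\frac{\eta_{LS}}{(1-L)^2}\Big). \tag{12}$$
*Hence $\sup_wK/\mathcal I(B)-\eta_{LS}\to0$ as $N+B\to0$.*

The proof is in Appendix E.

**Remark 2.** For a Gaussian $\phi$ we have $m(t)\propto t\ln^{d/2}(1/t)$, which gives $\eta_{LS}\to(3/4)^{1+d/2}$ as $B/N\to0$. If also $N\to0$, the best rule exceeds the CR variance by a factor tending to $8/(3\sqrt3)$ for $d=1$ and to $16/9$ for $d=2$. The whole gap found by Lobos et al. (2015) thus returns, although the total $S/N$ is arbitrarily high.

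### 4.4. Transforming the counts

**Theorem 5.** *The transform*
$$T(k)=1+\frac12+\dots+\frac1{k+1}$$
*has penalty at most 1 for every PSF of Sect. 2.1 and all $N,B>0$. Under the hypotheses of Theorem 3, its penalty tends to $1/2$, and so does the infimum of the penalty over all transforms.*

The proof is in Appendix F. In effect, this estimator cross-correlates the PSF with a logarithmically scaled image. Along the sequences of Theorem 3, it eventually beats every weight rule.

## 5. Numerical analysis

For a planar Gaussian, $m(t)=2\pi t\ln(1/t)$. Equation (3) then gives
$$\mathcal I(B)=2\pi N\big[1+\beta\,\mathrm{Li}_2(-1/\beta)\big],$$
where $\mathrm{Li}_2$ is the dilogarithm. Table 1 evaluates the guarantee of Theorem 2 with this formula.

**Table 1.** Upper bound $\mathcal I(B)/\mathcal I(B+2)-1$ on the relative excess variance of $w_3$, rounded.

| | $N=10^2$ | $N=10^3$ | $N=10^4$ |
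|---|---|---|---|
| $B=1$ | 14.4% | 3.2% | 0.60% |
| $B=25$ | 3.7% | 1.2% | 0.28% |
| $B=626$ | 0.30% | 0.21% | 0.08% |

The last two rows use the space-based and ground-based backgrounds of Espinosa et al. (2018). For $B=626$, Eq. (9) limits the excess to $0.32\%$ for any PSF and flux. This is consistent with the small gaps in their simulations.

At low counts the loss is large. For a planar Gaussian with $N+B=0.05$ and $B/N$ small enough, Eq. (12) shows that every weight rule has more than 1.5 times the CR variance.

## 6. Summary, conclusions, and outlook

In the dense-sampling limit, count-weighted least squares never attains the CR bound. With the weights $1/(I+3)$ it loses at most the equivalent of two background electrons per pixel, and no rule has a smaller uniform guarantee. Under the hypotheses of Theorem 3, the rule of Espinosa et al. (2018) already has the best limiting penalty.

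The penalty is paid per fitted count, so it refers to binned pixels if the data are binned first. The lower bounds do not cover weights that use the pixel index, neighboring counts or the fitted model. In particular, they do not cover iteratively reweighted fits (Dembinski et al. 2019). Finite-$h$ corrections, nonuniform backgrounds and unknown flux are not treated here.

## Appendix A: Proof of Proposition 1

### A.1. Poisson identities

For $g$ of at most exponential growth, write $\bar g(\lambda)=\mathbb E\,g(I)$ and $Dg(k)=g(k+1)-g(k)$. We use the standard identities
$$\bar g'=\overline{Dg},\qquad \mathbb E[Ig(I)]=\lambda\,\mathbb E\,g(I+1)=\lambda(\bar g+\bar g'). \tag{A.1}$$
They give $s=\bar b'-\lambda\bar a'$.

Parseval's identity for the Charlier polynomials reads
$$\mathrm{Var}\,g(I)=\sum_{j\ge1}\frac{\lambda^j}{j!}\big(\bar g^{(j)}\big)^2. \tag{A.2}$$
Applying it to $D^ng$ and using $j!\ge n!\,(j-n)!$ gives
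$$\sum_{j\ge n}\frac{\lambda^j}{j!}\big(\bar g^{(j)}\big)^2\le\frac{\lambda^n}{n!}\,\mathbb E\big(D^ng(I)\big)^2. \tag{A.3}$$
See Houdré & Pérez-Abreu (1995) for related variance inequalities.

### A.2. The limiting cost

Put $\mu=B+N\phi(x-x_c)$ and $\nu=B+N\phi(x-\alpha)$. Define
$$M(\alpha)=\frac12\int\big[\bar a(\mu)(\nu^2-B^2)-2\bar b(\mu)(\nu-B)\big]dx,\qquad R_h=\tfrac12h^dJ-M .$$

The $i$th term of Eq. (4), and each of its derivatives in $\alpha$, is bounded on $\Theta$ by $Ce^{CI_i}\omega(hi)$. Also $h^d\sum_i\omega(hi)=O(1)$. Thus $J$ is almost surely smooth.

For each fixed derivative of $R_h$, two estimates hold uniformly on $\Theta$.

- Its mean is $O(h^2)$. This follows from the midpoint rule, since every derivative of $\phi_h-\phi$ is $O(h^2\omega)$.
- By independence, its fourth central moment is at most $Ch^{4d}\big[\sum\omega(hi)^4+(\sum\omega(hi)^2)^2\big]=O(h^{2d})$.

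The Sobolev embedding $W^{3,4}(\Theta)\subset C^2(\Theta)$ now gives
$$\mathbb E\|R_h\|_{C^2(\Theta)}^4=O(h^{2d}). \tag{A.4}$$

By translation invariance, $\int\!\int_B^\nu[\bar b(y)-y\bar a(y)]\,dy\,dx$ does not depend on $\alpha$. Adding this constant to $M$, we obtain
$$M(\alpha)-M(x_c)=\int\!\int_\mu^\nu\!\int_\mu^y\big[\bar b'(z)-y\bar a'(z)\big]\,dz\,dy\,dx. \tag{A.5}$$
The inner double integral equals $\frac12s(\mu)(\nu-\mu)^2+O(|\nu-\mu|^3)$. Therefore
$$\nabla M(x_c)=0,\qquad \nabla^2M(x_c)=\langle s\rangle\,\mathrm{Id}.$$
This explains why the usual bias of Neyman's $\chi^2$ does not displace the position.

### A.3. The three claims

(a) We have
$$h^{-d/2}\nabla R_h(x_c)=-h^{d/2}\sum_i\psi_{\lambda_i(x_c)}(I_i)\,\nabla\lambda_i(x_c).$$
The mean is $O(h^{2-d/2})$ and the covariance tends to $\langle v\rangle\mathrm{Id}$. The fourth moments of the terms sum to $O(h^d)$, so Lyapunov's central limit theorem applies. By Eq. (A.4) and consistency, the stationarity equation is
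$$0=\nabla R_h(x_c)+\big(\langle s\rangle\mathrm{Id}+o_P(1)\big)(\hat x_h-x_c).$$
This proves (a).

(b) Along any subsequence on which the normalized error is bounded, $\tau_h$ is consistent. It is then interior, and hence stationary, with probability tending to one. Apply (a) and Fatou's lemma.

(c) The bracket in Eq. (A.5) is at least $\min_{[B,B+N]}\bar b'>0$. Hence, on $\Theta$,
$$M(\alpha)-M(x_c)\ge c\int(\nu-\mu)^2dx\ge c'|\alpha-x_c|^2 .$$
The last step holds near $x_c$ because $\langle1\rangle>0$. Elsewhere it holds by compactness, since $\phi$ is not periodic.

Minimality of $\tau_h$ gives $c'|\tau_h-x_c|\le\sup_\Theta|\nabla R_h|$. By Eq. (A.4), $\mathbb E|\tau_h-x_c|^4=O(h^{2d})$. Thus (a) applies, and the first two moments converge. ∎

## Appendix B: Proof of Theorem 1

Define the loss at mean count $\lambda$ by
$$r(\lambda)=\mathrm{Var}\big(\psi_\lambda(I)-I/\lambda\big)=v-2s+1/\lambda .$$
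Since $K=\max_{c>0}\big(2c\langle s\rangle-c^2\langle v\rangle\big)$, we have
$$\mathcal I(B)-K\le\langle r\rangle. \tag{B.1}$$
Equality holds after $(a,b)$ is multiplied by a suitable positive constant. This changes neither the estimator nor $K$, and we assume it has been done.

By Eq. (A.2), $r=\sum_{j\ge1}\lambda^je_j^2/j!$, where
$$e_1=\bar b'-\lambda\bar a'-\lambda^{-1},\qquad e_j=\bar b^{(j)}-\lambda\bar a^{(j)}\quad(j\ge2).$$
Keeping two terms and writing $\lambda=N\rho(t)$, we get
$$\mathcal I(B)-K\ge N^2\int\Big(\lambda e_1^2+\frac{\lambda^2}2e_2^2\Big)m\,dt. \tag{B.2}$$
Differentiating $e_1$ with respect to $\lambda$ gives
$$\bar a'=e_2-e_1'+\lambda^{-2}. \tag{B.3}$$

*Weight rules.* Equation (A.1) gives $\bar b=\lambda(\bar a+\bar a')$, so $e_1=\bar a+(\lambda\bar a')'-\lambda^{-1}$. Differentiate once more and substitute Eq. (B.3). The result is
$$e_2-2e_1'+\big(\lambda(e_2-e_1')\big)''=-2\lambda^{-2}-2\lambda^{-3}, \tag{B.4}$$
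whatever the rule.

Multiply by $f(t)$ and integrate by parts, using $\partial_\lambda=N^{-1}\partial_t$. Primes on $f$ and $\kappa$ denote derivatives in $t$. Since $f\ge0$,
$$\Big|\int\Big[e_2(f+\kappa f'')+\frac{e_1}N\big(2f'+(\kappa f'')'\big)\Big]dt\Big|\ \ge\ \frac2{N^2}\int f\rho^{-2}dt .$$
By Cauchy–Schwarz and Eq. (B.2), the square of the left side is at most $N^{-4}(\mathcal I(B)-K)$ times the denominator in Eq. (7). This proves Eq. (7). Its right side is positive and independent of $w$, so $\varepsilon^*>0$.

*Transforms.* Here $\bar a'=0$, so Eq. (B.3) gives
$$\int\big(e_2f+e_1f'/N\big)\,dt=-N^{-2}\int f\rho^{-2}dt.$$
The same use of Cauchy–Schwarz proves Eq. (8). ∎

## Appendix C: Proof of Theorem 2

We prove that $w_3$ satisfies
$$2s(\lambda)-v(\lambda)\ge\frac1{\lambda+2}\qquad\text{for all }\lambda\ge0. \tag{C.1}$$
Then $K\ge\langle2s-v\rangle\ge\mathcal I(B+2)$. Equation (9) follows from Proposition 1(c) and from $\lambda/(\lambda+2)\ge B/(B+2)$ for $\lambda\ge B$.

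We use a comparison principle. If $Y\in C^1[0,\infty)$ and $\lambda Y'+c(\lambda)Y\ge0$ with $c>0$, then $Y\ge0$. Indeed, $Y(0)\ge0$, and $Y'>0$ wherever $Y<0$.

*Step 1: differential equations.* Put $z=\lambda+3$, $u=\mathbb E\,(I+3)^{-1}$ and $g=\mathrm{Var}\,(I+3)^{-1}$. Since $\psi_\lambda(I)=1-z/(I+3)$, we have $s=-zu'$ and $v=z^2g$.

Apply Eq. (A.1) to $(k+3)^{-1}$ and $(k+3)^{-2}$. This gives
$$\lambda u'+zu=1,\qquad \lambda(g+u^2)'+z(g+u^2)=u .$$
Hence $u=1/z+\lambda s/z^2$ and $\lambda g'+zg=-\lambda uu'$. Differentiate the first relation, and substitute $g=v/z^2$ in the second. With $q=\lambda+1+6/z$, we obtain
$$\lambda s'+(q+1)s=1,\qquad \lambda v'+qv=\lambda s+\frac{\lambda^2s^2}z. \tag{C.2}$$

*Step 2: an upper bound on $s$.* Let
$$Q=\lambda^2+3\lambda+8,\qquad G=\frac Q{\lambda+2}=\lambda+1+\frac6{\lambda+2}.$$
Since $G'\le1$,
$$G\Big[\lambda\Big(\frac1G\Big)'+\frac{q+1}G-1\Big]=1-\frac{\lambda G'}G-\frac6{(\lambda+2)z}\ \ge\ \frac{\lambda+8}Q-\frac6{(\lambda+2)z}=\frac{\lambda^3+7\lambda^2+28\lambda}{(\lambda+2)zQ}\ge0 .$$
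The comparison principle, applied to $1/G-s$, gives $0\le s\le1/G$. Therefore
$$(\lambda+2)s\le1+\frac{\lambda-4}Q,\qquad \lambda^2s^2\le\frac{\lambda^2}{(\lambda+1)^2}\le\frac\lambda{\lambda+2}. \tag{C.3}$$

*Step 3: conclusion.* Let $Y=2s-v-1/(\lambda+2)$. By Eqs. (C.2) and (C.3),
$$\begin{aligned}\lambda Y'+qY&=1-\frac2{(\lambda+2)^2}+\frac{2\lambda}{(\lambda+2)z}-(\lambda+2)s-\frac{\lambda^2s^2}z\\&\ge\frac\lambda{(\lambda+2)z}-\frac2{(\lambda+2)^2}-\frac{\lambda-4}Q=\frac{14\lambda^2+34\lambda}{(\lambda+2)^2zQ}\ge0 .\end{aligned}$$
Thus $Y\ge0$, which is Eq. (C.1). ∎

## Appendix D: Proof of Theorem 3

### D.1. Choice of test functions

Put
$$Z=\Big\langle\frac1{\lambda(\lambda+1)}\Big\rangle=\int_0^1\frac{m\,dt}{\rho\,(\rho+1/N)} .$$

**Lemma 1.** *Under the hypotheses of Theorem 3:*

*(i) If $G$ is bounded on $(0,\infty)$ and tends to $\ell$ at infinity, then $\langle G/(\lambda(\lambda+1))\rangle=(\ell+o(1))Z$.*

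*(ii) The suprema over $f$ of the right sides of Eqs. (7) and (8) are at least $(2-o(1))Z$ and $(\frac12-o(1))Z$, respectively.*

*Proof.* For (i), it suffices to show that $\{\lambda\le A\}$ contributes $o(Z)$ to $Z$ for each fixed $A\ge1$.

For (ii), call $\kappa f''$, $\sqrt\kappa f'$ and $\sqrt\kappa(\kappa f'')'$ the *error terms*. Given $\theta>0$, it suffices to find test functions such that, eventually,
$$\int f\rho^{-2}dt\ge(1-\theta)Z,\qquad \|f\|^2\le(1+\theta)Z,\qquad \|\text{each error term}\|^2\le\theta Z. \tag{D.1}$$

Both $\kappa$ and $\kappa'=1/N$ are at most $S_p^{-2}$, which tends to zero. Passing to subsequences, we may assume that $\beta$ converges in $[0,\infty]$. There are two cases.

*Case 1: $\lim\beta>0$, or $\int mt^{-2}dt<\infty$.* The functions $\rho/(1+\beta)$ converge locally uniformly on $(0,1)$ to a positive function $\rho_\infty$. They are bounded below by both $t$ and $\beta/(1+\beta)$. Dominated convergence gives
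$$(1+\beta)^2Z\to\int m\rho_\infty^{-2}dt\in(0,\infty).$$
It also gives (i), since $\lambda\ge Nt\to\infty$ for each $t>0$.

Choose a fixed nonnegative $f\in C_c^\infty(U)$ close to $m$ in $L^2\big(dt/(\rho_\infty^2m)\big)$. The error terms tend to zero uniformly on its support, so Eq. (D.1) holds.

*Case 2: $\beta\to0$ and $m\sim ct\ln^p(1/t)$.* Put $\delta=\beta+1/N$ and $\Lambda=\ln(1/\delta)$. The interval $t\le A\delta$ contributes to $Z$ at most
$$C\delta^{-1}\int_0^{A\delta}\ln^p(1/t)\,dt=O(\Lambda^p).$$
For $t\ge A\delta$, both $\rho$ and $\rho+1/N$ lie between $t$ and $(1+1/A)t$. As $A$ is arbitrary,
$$Z\sim\frac{c\,\Lambda^{p+1}}{p+1}. \tag{D.2}$$
Since $\lambda\le A$ implies $t\le A\delta$, claim (i) follows.

Fix $t_0<1/4$ with $(0,2t_0]\subset U$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Take
$$f(t)=c\,t\ln^p(1/t)\;\chi\big(t/(A\delta)\big)\,\big(1-\chi(t/t_0)\big).$$
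For $j\le3$ we have $|f^{(j)}|\le Ct^{1-j}\ln^p(1/t)$, with $C$ independent of $A$ and $\delta$.

On the support of $f$, $\kappa\le2t^2/A$ and $\kappa'\le t/A$. Each error term is therefore at most $CA^{-1/2}t\ln^p(1/t)$ in absolute value there, and has squared norm at most $C'Z/A$. By Eq. (D.2),
$$\|f\|^2\le(1+o(1))Z,\qquad \int f\rho^{-2}dt\ge(1+1/A)^{-2}(1-o(1))Z .$$
A large fixed $A$ gives Eq. (D.1). ∎

### D.2. Conclusion

For fixed $\varepsilon>0$, apply Lemma 1(i) with $G=\varepsilon(\lambda+1)/(\lambda+\varepsilon)$. This gives
$$\mathcal I(B)-\mathcal I(B+\varepsilon)\sim\varepsilon Z. \tag{D.3}$$
The left side increases with $\varepsilon$. An asymptotic upper or lower bound on $(\mathcal I(B)-K)/Z$ therefore gives the same bound on the penalty.

Theorem 1 and Lemma 1(ii) now give $\liminf\varepsilon^*\ge2$. By Theorem 2, both $\varepsilon^*$ and the penalty of $w_3$ tend to 2. The choice $N=B\to\infty$ proves Eq. (10).

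It remains to treat $w_0$. The identity $\mathbb E[I!/(I+j)!]=\lambda^{-j}\,\mathbb P(I\ge j)$ shows that, as $k,\lambda\to\infty$,
$$g(k)=ck^{-j}+O(k^{-j-1})\quad\Longrightarrow\quad\bar g(\lambda)=c\lambda^{-j}+O(\lambda^{-j-1}). \tag{D.4}$$
For $w_0$ and $j,k\ge1$, we have $D^jb(k)=0$ and $D^ja(k)=(-1)^jj!\,k^{-j-1}+O(k^{-j-2})$. Hence
$$e_1=O(\lambda^{-2}),\qquad e_2=-2\lambda^{-2}+O(\lambda^{-3}).$$
By Eq. (A.3), the terms of $r$ with $j\ge3$ sum to $O(\lambda^{-3})$. So $\lambda(\lambda+1)r\to2$ at infinity. This function is bounded, because $s$ and $v$ are continuous on $[0,\infty)$. Equation (B.1) and Lemma 1(i) show that the penalty of $w_0$ has upper limit at most 2. ∎

### D.3. Examples, and Eq. (11)

For a Gaussian of width $\sigma$, integrated over a pixel or not, $\nabla\ln\phi=-x/\sigma^2+O(1)$. For small $t$, the set $\{\phi=t\}$ meets each ray from the origin once, at a radius asymptotic to $\sigma\sqrt{2\ln(1/t)}$. Its normal is asymptotically radial. Hence (W) holds with $p=d/2$.

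Now take the Moffat profile $(1+|x|^2)^{-\gamma}$ with $2\gamma>d$. If $d=1$, then $\int mt^{-2}dt=\int(\phi'/\phi)^2dx<\infty$. If $d=2$, then $m\sim2\pi\gamma t$.

For an exact Gaussian, $m=ct\ln^{d/2}(1/t)$, so $\mathcal I(B)\sim cN\,\Gamma(1+d/2)$ at fixed $B$. Equations (D.2) and (D.3), together with $\varepsilon^*\to2$, give Eq. (11).

## Appendix E: Proof of Theorem 4

Scale $w$ so that equality holds in Eq. (B.1). Suppose a random variable takes the values $y_0$ and $y_1$ on disjoint events of probabilities $p_0$ and $p_1$. Then its variance is at least $p_0p_1(y_1-y_0)^2/(p_0+p_1)$. Using the events $I=0$ and $I=1$, we get
$$r(\lambda)\ge\frac{e^{-L}}{1+L}\,\lambda\Big(g-\frac1\lambda\Big)^2,\qquad g=w(1)(1-\lambda)+w(0)\lambda. \tag{E.1}$$

Write $g=(1-\lambda)q$, where $q$ is nonnegative and nondecreasing on $[B,L]$. Chebyshev's inequality for monotone functions, followed by Cauchy–Schwarz, gives
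$$\langle\lambda q^2\rangle\ge\frac{\langle\lambda\rangle\langle q^2\rangle}{\langle1\rangle}\ge\frac{\langle q\rangle^2}{K_{LS}} .$$
It follows that
$$2\langle g\rangle-\langle\lambda g^2\rangle\le2\langle q\rangle-(1-L)^2\frac{\langle q\rangle^2}{K_{LS}}\le\frac{K_{LS}}{(1-L)^2}.$$
Applying $\langle\cdot\rangle$ to Eq. (E.1) now proves Eq. (12). The final claim follows because LS is itself a weight rule. ∎

## Appendix F: Proof of Theorem 5

Here $DT(k)=1/(k+2)$, so $s=\mathbb E\,(I+2)^{-1}$. Equations (A.3) and (A.1) give
$$v\le\lambda\,\mathbb E\,(I+2)^{-2}=\mathbb E\big[I/(I+1)^2\big].$$
Thus $2s-v\ge\mathbb E\,g(I)$, where
$$g(k)=\frac2{k+2}-\frac k{(k+1)^2}=\frac1{k+2}+\frac1{(k+1)^2(k+2)} .$$

By Eq. (A.1), $(\lambda+1)\,\mathbb E\,g(I)=\mathbb E[Ig(I-1)+g(I)]$, where the first term is zero at $I=0$. The expression in brackets equals 1 at $I=0$. At $I=k\ge1$ it is at least
$$\frac k{k+1}+\frac1{k(k+1)}+\frac1{k+2}=1+\frac1{k(k+1)}-\frac1{(k+1)(k+2)}>1 .$$
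Hence $2s-v\ge1/(\lambda+1)$. This gives $K\ge\mathcal I(B+1)$, and also $\lambda(\lambda+1)r\le1$.

By Eq. (D.4), $e_1=O(\lambda^{-2})$ and $e_2=-\lambda^{-2}+O(\lambda^{-3})$. Since $D^3T(k)=O(k^{-3})$, Eq. (A.3) bounds the remaining terms of $r$ by $O(\lambda^{-3})$. So $\lambda(\lambda+1)r\to1/2$.

Equation (B.1), Lemma 1(i) and Eq. (D.3) show that the penalty has upper limit at most $1/2$. Equation (8) and Lemma 1(ii) give the matching lower limit, uniformly over all transforms. ∎
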